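# Large deviation results for $U$- and $V$-empiricals in uniform topologies and of growing order

Claude

*Autonomous unpublished manuscript*

**Abstract**

For i.i.d. samples, Serfling and Wang proved the large deviation principle (LDP) in the $\tau$ topology for $U$- and $V$-empirical measures of fixed order. We strengthen the topology and let the order grow, with a necessary and sufficient condition in each case.

First, fix the order and take countable classes of kernels whose envelopes have all exponential moments. The $U$-empirical measure satisfies the LDP for uniform convergence on these classes if and only if each class obeys the uniform law of large numbers under every law with a bounded density relative to the sampling law. Already for order two, checking the sampling law alone is not enough.

Second, take orders $m_n\ge2$, speeds $b_n\to\infty$ and an atomless sampling law. Relative entropy governs the LDP of the kernel-type $U$-empirical measures, for every sequence of kernels, if and only if $m_n^2b_n=o(n^2)$.

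Analogues for $V$-empiricals hold for bounded classes when also $m_n^2=o(n)$. Applications include the subsampling distribution of a mean.

*AMS subject classifications.* 60F10, 62E20.

*Key words and phrases.* Large deviations, Sanov theorem, $U$-empirical measures, $U$-processes, Glivenko–Cantelli classes, growing order, subsampling.

## 1 Introduction

Sanov's theorem concerns the chance that the empirical measure $L_n$ of an i.i.d. sample from $P$ falls near another law $Q$. This chance decays exponentially in $n$, with the Kullback–Leibler number $K(Q,P)$ as index. The stronger the topology that defines "near," the more statistics the theorem covers. Versions for the $\tau$ topology are due to Groeneboom, Oosterhoff, and Ruymgaart (1979) and de Acosta (1994).

For $U$-statistics, the LDP was obtained by Eichelsbacher and Löwe (1995). Serfling and Wang (1998, Theorem 3.1) proved it in the $\tau$ topology for $U$- and $V$-empirical measures on separable metric spaces. Eichelsbacher and Schmock (2002) allowed arbitrary measurable spaces, and topologies generated by exponentially integrable kernels with values in a separable Banach space. See [16] and [3] for Gibbs measures and weighted statistics.

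Less is known about uniform convergence over a class of kernels. For $L_n$ and a bounded class, Wu (1994) showed that the LDP is equivalent to total boundedness together with the Glivenko–Cantelli property. For higher orders we know only of sufficient conditions, such as those of Eichelsbacher (1998). Moreover, all of these results keep the order fixed. Kernels of growing order arise in subsampling [18], and concentration inequalities for them are given in [21] and [17], but those inequalities do not identify the exact index.

The purposes of this paper are to decide which uniform topologies may replace $\tau$ in the theorem of Serfling and Wang, and how fast the order may grow.

We first fix notation. For a function $g$ and a set $A$, write $g(A)=\inf_A g$. Write $\mu(f)=\int f\,d\mu$, and $\|\mu\|_1$ for the total variation norm.

**Definition 1.1** Random elements $Z_n$ satisfy the *LDP with speed $b_n$ and rate function $I$* if $I$ has compact level sets and, for every measurable $A$,
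$$-I(\operatorname{int}A)\le\liminf_n b_n^{-1}\log P(Z_n\in A)\le\limsup_n b_n^{-1}\log P(Z_n\in A)\le-I(\operatorname{cl}A).$$

A *class* on a measurable space $Y$ is a countable set $\mathcal F$ of real measurable functions with finite envelope $\Phi=\sup_{f\in\mathcal F}|f|$. It is *bounded* if $\Phi$ is bounded. Put $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu(f)|$.

Given a collection $\mathfrak F$ of classes, call a class *basic* if it is a finite union of members of $\mathfrak F$ and of single bounded measurable functions. On the probability measures that integrate all the envelopes, let $\tau(\mathfrak F)$ be the topology generated by the pseudometrics $\|\mu-\mu'\|_{\mathcal F}$, $\mathcal F$ basic. For empty $\mathfrak F$ this is the $\tau$ topology. We use the $\sigma$-field generated by the maps $\mu\mapsto\mu(f)$, $f$ bounded and measurable. It contains the balls of these pseudometrics.

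Let $X_1,X_2,\dots$ be i.i.d. with law $P$ on an arbitrary measurable space $S$. For $y\in S^r$, $r\ge m$, let $G_r(y)$ be the average of $\delta_{(y_{i_1},\dots,y_{i_m})}$ over all $m$-tuples of distinct indices. The $U$- and $V$-empirical measures of order $m$ are
$$\hat G_n=G_n(X_1,\dots,X_n),\qquad \tilde G_n=L_n^m,$$
and $U_n(h)=\hat G_n(h)$. Define $J_P^{(m)}(\mu)=K(Q,P)$ if $\mu=Q^m$, and $J_P^{(m)}(\mu)=\infty$ otherwise.

For measurable kernels $h_n:S^{m_n}\to Y$, the kernel-type empiricals are $\hat H_n=\hat G_n\circ h_n^{-1}$ and $\tilde H_n=\tilde G_n\circ h_n^{-1}$. At speed $b_n$, the entropy rate function of Serfling and Wang becomes
$$I_n(\nu)=\frac n{b_n}\inf\{K(Q,P):Q^{m_n}\circ h_n^{-1}=\nu\}.\tag{1}$$
We write $I_n\to I$ if $\liminf I_n(C)\ge I(C)$ for all closed $C$ and $\limsup I_n(O)\le I(O)$ for all open $O$.

The main results are in Section 3. For fixed order, and envelopes with all exponential moments, Theorem 3.1 characterizes the topologies $\tau(\mathfrak F)$ in which $\hat G_n$ satisfies the LDP. Theorem 3.2 shows that the LDP for $\hat H_n$ is equivalent to $I_n\to I$ when $m_n^2b_n=o(n^2)$. It also shows that this growth condition cannot be weakened when $P$ is atomless and $m_n\ge2$. Example 3.1 compares the criterion of Theorem 3.1 with more familiar ones, and Example 3.2 treats a Kolmogorov–Smirnov statistic of growing order.

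Section 2 supplies the main tool, a pair of finite-sample bounds in the seminorm $\|\cdot\|_{\mathcal F}$ (Theorem 2.1). For bounded Hilbert space valued kernels of order $m\ge2$, Theorem 2.2 finds the worst-case errors in such bounds up to constant factors.

Several ideas there are borrowed. Averaging successive conditional laws is the device of Dupuis and Ellis (1997), and resampling from them comes from decoupling theory [5]. Telescoping sums of conditional informations underlie correlation rounding [20], [15] and information-theoretic de Finetti theorems [2]; see also [1]. Lemma 2.1 combines these ideas in a form that tolerates side information.

## 2 Preliminary results, including bounds for $U$-processes

### 2.1 Preliminary lemmas

We use the joint convexity, chain rule and data processing inequality for $K$ (see [6]). We also use the following standard inequalities, in which $p,p'$ are densities of $\mu,\mu'$:
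$$\|\mu-\mu'\|_1^2\le2K(\mu,\mu'),\qquad \int(\sqrt p-\sqrt{p'})^2\le K(\mu,\mu')\le\int\frac{(p-p')^2}{p'},\tag{2}$$
$$\mu(g)\le K(\mu,\mu')+\log\mu'(e^g),\qquad \mu(A)\le\frac{K(\mu,\mu')+\log2}{\log(1/\mu'(A))}.\tag{3}$$
Let $\varphi(a)=a\log a-a+1$, so that $K(Q,P)=P(\varphi(q))$ for $q=dQ/dP$. Since $\varphi''(a)=1/a$,
$$(a-1)^2\le2\max(a,1)\,\varphi(a).\tag{4}$$
Throughout this section $\ell\ge1$, and
$$\mathcal Q(x)=\{Q:K(Q,P)\le x\},\qquad \eta_r=\sqrt{r/n}+r\sqrt\ell/n.$$

For the first lemma, let $X=(X_1,\dots,X_n)$ have any law $\nu$ with $K(\nu,P^n)\le\ell$. Write $E_i$ for conditional expectation given $X_1,\dots,X_i$. Let $Q_j$ be the conditional law of $X_j$ given $X_1,\dots,X_{j-1}$, and $q_j$ its density. Put $\kappa_j=EK(Q_j,P)$, so that $\sum_j\kappa_j\le\ell$.

For $T\subset\{1,\dots,n\}$, put $X_T=(X_j)_{j\in T}$ and $Q_T=\bigotimes_{j\in T}Q_j$. All conditional laws below are given by ratios of densities, so no regularity of $S$ is needed.

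**Lemma 2.1** *Let $W$ be a random element whose conditional law $\lambda_X$ given $X$ has a jointly measurable density with respect to a probability measure $\lambda$. Suppose $c=EK(\lambda_X,\lambda)<\infty$. Let $\mu_T$ be the law of $(W,X_T)$, and let $\mu'_T=E[\lambda_X\otimes Q_T]$. Then, averaging over all sets of size $r$,*
$$\operatorname*{ave}_{|T|=r}K(\mu_T,\mu'_T)\le\frac r{n-r+1}\Big(c+\frac{(r-1)\ell}n\Big).$$
*Moreover, $K(E\hat G_n,P^m)\le m\ell/n$.*

**Proof.** Fix $T$ and put $T_i=T\cap(i,n]$. Let $\alpha_i$ be the conditional law of $(W,X_{T_i})$ given $X_1,\dots,X_i$, and let $\beta_i=E_i[\lambda_X\otimes Q_{T_i}]$. Put
$$\iota_i(T)=EK(\alpha_i,E_{i-1}\alpha_i).$$
This is the conditional mutual information of $X_i$ and $(W,X_{T_i})$ given $X_1,\dots,X_{i-1}$. It depends on $T$ only through $T_i$.

Let $d_i=EK(\alpha_i,\beta_i)$, so that $d_n=0$ and $d_0=K(\mu_T,\mu_T')$. If $i\notin T$, then $\alpha_{i-1}=E_{i-1}\alpha_i$ and $\beta_{i-1}=E_{i-1}\beta_i$, and convexity gives $d_{i-1}\le d_i$. If $i\in T$, then $\alpha_{i-1}$ has marginals $Q_i$ and $E_{i-1}\alpha_i$, while $\beta_{i-1}$ is the product of $Q_i$ and $E_{i-1}\beta_i$. In that case
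$$d_{i-1}=\iota_i(T)+EK(E_{i-1}\alpha_i,E_{i-1}\beta_i)\le\iota_i(T)+d_i.$$
Hence
$$K(\mu_T,\mu'_T)\le\sum_{i\in T}\iota_i(T\setminus\{i\}).\tag{5}$$

Next let $a_i=EK(\alpha_i,\lambda\otimes P^{|T_i|})$, so that $a_n=c$. The chain rule gives $a_i=a_{i-1}+\iota_i(T)$ for $i\notin T$, and $a_{i-1}=a_i+\kappa_i$ for $i\in T$. All these terms are therefore finite, and for every $T$,
$$a_0+\sum_{i\notin T}\iota_i(T)=c+\sum_{i\in T}\kappa_i.\tag{6}$$
Sum (5) over $T$, and apply (6) to the sets $T'=T\setminus\{i\}$:
$$\sum_{|T|=r}K(\mu_T,\mu'_T)\le\sum_{|T'|=r-1}\ \sum_{i\notin T'}\iota_i(T')\le\binom n{r-1}\Big(c+\frac{(r-1)\ell}n\Big).$$
This is the first assertion.

For constant $W$, (6) bounds the relative entropy of the law of $X_T$ with respect to $P^{|T|}$ by $\sum_{i\in T}\kappa_i$. Averaging over sets of size $m$ and their orderings gives the second assertion. $\square$

The next lemma compares sampling with and without replacement. It is an alphabet-free relative of an inequality of Stam (1978).

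**Lemma 2.2** *Let $Q_1,\dots,Q_n$ be probability measures, $\bar Q$ their average, and $\bar\kappa=n^{-1}\sum_jK(Q_j,P)$. Let $M_r$ be the average of $Q_{j_1}\otimes\cdots\otimes Q_{j_r}$ over distinct indices. If $r\le n/2$, then $K(M_r,\bar Q^r)\le4r^2\bar\kappa/n$.*

**Proof.** Draw $j_1,\dots,j_r$ without replacement, and then draw $Y_k$ from $Q_{j_k}$, conditionally independently. Given $j_1,\dots,j_k$ and $Y_1,\dots,Y_k$, the law of $Y_{k+1}$ is
$$R_k=\frac{n\bar Q-kA_k}{n-k},\qquad\text{where } A_k=\frac1k\sum_{i\le k}Q_{j_i}.$$
The chain rule and convexity give $K(M_r,\bar Q^r)\le\sum_{k=1}^{r-1}EK(R_k,\bar Q)$.

The density $a=dA_k/d\bar Q$ is at most $n/k$. By (2) and (4),
$$K(R_k,\bar Q)\le\frac{k^2}{(n-k)^2}\,\bar Q\big((a-1)^2\big)\le\frac{2kn}{(n-k)^2}K(A_k,\bar Q)\le\frac{8k}nK(A_k,\bar Q).$$
Finally, $EK(A_k,\bar Q)\le n^{-1}\sum_jK(Q_j,\bar Q)\le\bar\kappa$. Sum over $k$. $\square$

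We shall lower the entropy of a measure by tilting it or by mixing it with $P$. For $0<\theta<1$, let $Q_\theta$ have density proportional to $q^{1-\theta}$, and put
$$D_\theta(Q)=-\theta^{-1}\log P(q^{1-\theta}).$$
This is the Rényi divergence of order $1-\theta$ (see [10]). It is convex in $Q$, because $P(q^{1-\theta})$ is concave in $q$.

**Lemma 2.3** *Let $\kappa=K(Q,P)<\infty$, let $r\ge1$, and put $w(\kappa)=r\kappa+\sqrt{r\kappa}$.*

*(i) We have $K(Q_\theta,P)\le D_\theta(Q)\le\kappa$ and $\|Q_\theta^r-Q^r\|_1\le2\theta w(\kappa)$. For every event $A$,*
$$Q_\theta^n(A)\le P^n(A)^\theta e^{n\theta D_\theta(Q)}.$$

*(ii) For $0\le s\le1$, the mixture $Q'=(1-s)Q+sP$ satisfies $K(Q',P)\le(1-s)\kappa$ and $\|Q'^r-Q^r\|_1\le8sw(\kappa)$.*

**Proof.** (i) Let $\gamma=\theta/(1-\theta)$. Jensen's inequality gives
$$K(Q_\theta,P)\le\gamma^{-1}\log Q_\theta\big((dQ_\theta/dP)^\gamma\big)=D_\theta(Q),$$
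and also $e^{-\theta\kappa}\le P(q^{1-\theta})\le1$. Let $p=dQ^r/dP^r$. The normalizing constant of the tilt is at most one, so
$$\|Q_\theta^r-Q^r\|_1\le2\int(p-p^{1-\theta})_+\le2\theta\int p(\log p)_+\le2\theta\Big(r\kappa+\int(1-p)_+\Big).$$
By (2) the last integral is at most $\sqrt{r\kappa}$. The final assertion is Hölder's inequality.

(ii) The entropy bound is convexity. For $0<u\le1$, let $q_u=(1-u)q+u$ and $\xi=(1-q)/q_u$. The $u$-derivative of $\prod_{i\le r}q_u(x_i)$ has $L^1(P^r)$ norm $E|\sum_{i\le r}\xi(Y_i)|$, where the $Y_i$ are i.i.d. with density $q_u$. Note that $E\xi(Y_1)=0$.

By (4), $\xi^2q_u\le4\varphi(q)$ on $\{1/2\le q\le2\}$, and $|\xi|q_u\le4\varphi(q)$ elsewhere. Split $\xi$ over these two sets and center both parts. Bounding the first sum in $L^2$ and the second in $L^1$ gives
$$E\Big|\sum_{i\le r}\xi(Y_i)\Big|\le2\sqrt{r\kappa}+8r\kappa.$$
Integrate over $0<u<s$. $\square$

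**Lemma 2.4** *(i) Let $P^n(A)\ge e^{-\ell}$, and let $X$ have law $P^n(\cdot\mid A)$. Form $M_r$ from the conditional laws $Q_j$. There is a random measure $R=R(X)\in\mathcal Q(\ell/n)$, with jointly measurable density, such that $E\|M_r-R^r\|_1\le10\eta_r$ for all $r\le n/2$.*

*(ii) For each $Q\in\mathcal Q(\ell/n)$ there is $R\in\mathcal Q(\ell/n)$ such that $\|R^m-Q^m\|_1\le\frac32\sqrt{m/n}$, and such that $R^n(A)\ge1/2$ implies $P^n(A)\ge e^{-\ell}$.*

**Proof.** (i) Put $x=\ell/n$ and $\theta=1/(2\sqrt\ell)$, and note that $w(x)=\sqrt\ell\,\eta_r$. We have
$$E_{j-1}\,q_j(X_j)^{-\theta}=e^{-\theta D_\theta(Q_j)},\qquad \prod_jq_j(X_j)=1/P^n(A)\le e^\ell\quad\text{a.s.}$$
Successive conditioning gives $E\exp\{\theta(\sum_jD_\theta(Q_j)-\ell)\}\le1$. Let $\kappa=K(\bar Q_\theta,P)$. By Lemma 2.3(i) and convexity, $n\kappa\le\sum_jD_\theta(Q_j)$. Since $u_+\le e^{u-1}$,
$$E(\kappa-x)_+\le\frac1{e\theta n}.\tag{7}$$

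Set $R=(1-s)\bar Q_\theta+sP$, where $s=1-x/\kappa$ if $\kappa>x$, and $s=0$ otherwise. Then $R\in\mathcal Q(x)$. We have $EK(\bar Q,P)\le E\bar\kappa\le x$, the function $w$ is increasing and concave, and $w(\kappa)/\kappa$ decreases. Lemmas 2.2 and 2.3, with (2) and (7), therefore give
$$E\|M_r-\bar Q^r\|_1\le\sqrt8\,\eta_r,\qquad E\|\bar Q^r-\bar Q_\theta^r\|_1\le2\theta w(x)=\eta_r,$$
$$E\|\bar Q_\theta^r-R^r\|_1\le\frac{8w(x)}xE(\kappa-x)_+\le\frac{16}e\eta_r.$$
The three constants add up to less than 10.

(ii) Mix $Q$ with an arbitrarily small amount of $P$, obtaining $Q'\in\mathcal Q(\ell/n)$ with positive density. Let $\kappa=K(Q',P)$. If $\kappa\le1/n$, take $R=P$. The implication then holds because $e^{-\ell}<1/2$.

Otherwise, note that $K(Q',Q'_\theta)=\theta\kappa-\theta D_\theta(Q')$ is continuous in $\theta$, with limits $0$ and $\kappa$ at the endpoints. Choose $\theta$ to make it $1/n$, and take $R=Q'_\theta$. By Lemma 2.3(i), $R\in\mathcal Q(\ell/n)$ and
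$$P^n(A)^\theta\ge e\,R^n(A)\,e^{-n\theta\kappa},$$
which gives the implication.

In both cases $K(Q',R)\le1/n$, so $\|Q'^m-R^m\|_1\le\sqrt{2m/n}$. As $\sqrt2<3/2$, the claim follows. $\square$

### 2.2 Bounds for $U$-processes and $U$-statistics

For a class $\mathcal F$ on $S^m$, define
$$\rho_r(Q)=\int\|G_r(y)-Q^m\|_{\mathcal F}\,Q^r(dy),\qquad \Delta_r(z,y)=\|G_r(z)-G_r(y)\|_{\mathcal F}.$$
The measure $G_{r+1}(y)$ is the average of $G_r$ over the subsamples of $y$ of size $r$. By Jensen's inequality, both $\rho_r(Q)$ and $Q^{2r}(\Delta_r)$ are nonincreasing in $r$, and
$$\rho_r(Q)\le Q^{2r}(\Delta_r)\le2\rho_r(Q).\tag{8}$$

**Theorem 2.1** *Let $\mathcal F$ be a class on $S^m$ with envelope $\Phi$. Let $m\le r\le n/2$, $B>0$ and $\ell\ge1$. Suppose that*
$$t=\sup\{\mu((\Phi-B)_+):K(\mu,P^m)\le m\ell/n\}$$
*is finite, and put*
$$\delta=2\sup_{Q\in\mathcal Q(\ell/n)}\rho_r(Q)+2t+13B\eta_r.$$

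*(i) Every event $A$ with $P^n(A)\ge e^{-\ell}$ contains a sample for which $\|\hat G_n-Q^m\|_{\mathcal F}\le\delta$ for some $Q\in\mathcal Q(\ell/n)$.*

*(ii) For every $Q\in\mathcal Q(\ell/n)$, we have $P(\|\hat G_n-Q^m\|_{\mathcal F}\le\delta)\ge e^{-\ell}$.*

**Proof.** (i) Let $X$ and $R$ be as in Lemma 2.4(i). Given $X$, draw $W$ from $R^r$. Apply Lemma 2.1 with $\lambda=P^r$, for which $c\le r\ell/n$. With (2), this gives
$$\operatorname*{ave}_{|T|=r}\|\mu_T-\mu'_T\|_1\le\sqrt8\,r\sqrt\ell/n\le3\eta_r.$$
Since $\operatorname{ave}_TG_r(X_T)=\hat G_n$ and $E[G_r(W)\mid X]=R^m$,
$$E\|\hat G_n-R^m\|_{\mathcal F}\le\operatorname{ave}_T\mu_T(\Delta_r).$$
Now
$$\Delta_r(z,y)\le\min(\Delta_r(z,y),2B)+\big(G_r(z)+G_r(y)\big)\big((\Phi-B)_+\big).$$
The last term contributes at most $2t$, by the second assertion of Lemma 2.1 and because $R\in\mathcal Q(\ell/n)$.

The first term takes values in $[0,2B]$ and is symmetric in the coordinates of $y$. Replacing $\mu_T$ by $\mu'_T$ changes its averaged integral by at most $3B\eta_r$, and leaves its integral against $E[R^r\otimes M_r]$. Replacing $M_r$ by $R^r$ costs at most $10B\eta_r$. What remains is at most $ER^{2r}(\Delta_r)\le2E\rho_r(R)$.

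Thus $E\|\hat G_n-R^m\|_{\mathcal F}\le\delta$. Since $X\in A$ almost surely, (i) follows.

(ii) Take $R$ from Lemma 2.4(ii). Then $\|R^m-Q^m\|_{\mathcal F}\le\frac32B\sqrt{m/n}+2t$. Since $\rho_n(R)\le\rho_r(R)$, the event $\|\hat G_n-R^m\|_{\mathcal F}\le2\rho_r(R)$ has $R^n$-probability at least $1/2$. Its $P^n$-probability is therefore at least $e^{-\ell}$. $\square$

An error of order $m\sqrt\ell/n$ is unavoidable. The reason is that the pairs in a sample can deviate in ways that no law of moderate entropy reproduces.

**Lemma 2.5** *Let $P$ be atomless, $2\le m\le n$, $\ell\ge18$, $x<\infty$ and $\gamma>0$. There is a kernel $h:S^m\to\{-1,1\}$ such that $|Q^m(h)|\le\gamma$ for all $Q\in\mathcal Q(x)$, while*
$$P\big(U_n(h)>\tfrac18\min(1,m\sqrt\ell/n)\big)>e^{-\ell}.$$

**Proof.** Let $\xi:S\to\{0,1\}^d$ be uniformly distributed under $P$, and put $s(y,z)=(-1)^{\langle\xi(y),\xi(z)\rangle}$. Orthogonality of the Hadamard matrix (Lindsey's lemma) gives
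$$\Big|\iint s(y,z)u(y)v(z)\,dP\,dP\Big|\le2^{-d/2}\|u\|_2\|v\|_2.$$
Let $\chi$ be the product of $s(y_a,y_b)$ over a nonempty set of pairs $a<b\le k$. For $Q\in\mathcal Q(x)$ and $M>1$, we have $Q(q>M)\le(x+1)/\log M$. Restrict each variable to $\{q\le M\}$, and integrate first over one of the pairs in the product. This gives
$$|Q^k(\chi)|\le M2^{-d/2}+k(x+1)/\log M.$$
Hence, as $d\to\infty$, the law of $(s(y_a,y_b))_{a<b\le k}$ under $Q^k$ tends to that of independent symmetric signs, uniformly on $\mathcal Q(x)$.

Choose a set $\Gamma$ of pairs from $\{1,\dots,m\}$ of odd size $N=2j+1\ge m^2/4$, by omitting at most one pair. Let $h$ be the sign of $\sum_{\{a,b\}\in\Gamma}s(y_a,y_b)$. The first assertion holds for large $d$. Also, $U_n(h)$ is a function $u$ of $\binom n2$ signs, and $u$ does not depend on $d$. It remains to prove the strict probability bound for independent symmetric signs.

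Let $P_v$ make the signs independent with mean $v$. Put $\varepsilon=\min(\sqrt\ell/n,1/m)$, so that $\varepsilon n\ge1$. For $0\le v\le\varepsilon$,
$$\frac d{dv}E_vu=N\binom{2j}j4^{-j}(1-v^2)^j\ge\frac34\sqrt{N/2}\ge\frac m4.$$
Thus $E_\varepsilon u\ge\varepsilon m/4$.

The function $u$ is an average of functions bounded by one, and each sign enters at most a fraction $m^2/n^2$ of them. Expand in the orthonormal product basis of $P_\varepsilon$, and apply Cauchy–Schwarz to each nonconstant coefficient. This gives
$$\operatorname{Var}_\varepsilon u\le m^2/n^2\le16(E_\varepsilon u)^2.$$
By the Paley–Zygmund inequality, $P_\varepsilon(u>\varepsilon m/8)\ge1/68$. Finally, $E_0(dP_\varepsilon/dP_0)^2=(1+\varepsilon^2)^{\binom n2}\le e^{\ell/2}$. Cauchy–Schwarz now yields $P_0(u>\varepsilon m/8)\ge68^{-2}e^{-\ell/2}>e^{-\ell}$. $\square$

**Theorem 2.2** *Let $h$ be a kernel of order $m\le n$ with values in the unit ball of a separable Hilbert space, and let $\ell\ge1$.*

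*(i) Every event of probability at least $e^{-\ell}$ contains a sample for which $\|U_n(h)-Q^m(h)\|\le14\eta_m$ for some $Q\in\mathcal Q(\ell/n)$.*

*(ii) For every $Q\in\mathcal Q(\ell/n)$, we have $P(\|U_n(h)-Q^m(h)\|\le3\sqrt{m/n})\ge e^{-\ell}$.*

*(iii) Let $P$ be atomless and $m\ge2$. For every $n\ge m$ and $\ell\ge1$, part (i) fails for some such kernel if its radius is replaced by $\frac1{10}\min(1,\eta_m)$. Likewise, (ii) fails for some such kernel with radius $\frac12\sqrt{m/n}$.*

**Proof.** (i) We may take $h$ symmetric. We may also assume $m\le n/2$, since otherwise $14\eta_m>2$. In the setting of Lemma 2.4(i), put $Z=U_n(h)-M_m(h)$. It suffices to show that $E\|Z\|\le4\eta_m$. By projection and monotone convergence, we may do this in finite dimension.

For a vector $g$, let $W\in\{-1,1\}$ be the sign of $\langle g,Z\rangle$, and put $\psi(s,y)=s\langle g,h(y)\rangle$. Lemma 2.1, with $\lambda$ uniform and $c=\log2$, gives $\operatorname{ave}_TK(\mu_T,\mu'_T)\le2\eta_m^2$. By Cauchy–Schwarz and the Hellinger bound in (2),
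$$E|\langle g,Z\rangle|=\operatorname{ave}_T(\mu_T-\mu'_T)(\psi)\le2\eta_m\big(\operatorname{ave}_T(\mu_T+\mu'_T)(\psi^2)\big)^{1/2}.$$
Here $\psi^2=\langle g,h(y)\rangle^2$, and the $y$-marginals of $\mu_T$ and $\mu_T'$ do not depend on $g$. Integrating over a standard Gaussian $g$ yields $\sqrt{2/\pi}\,E\|Z\|\le2\sqrt2\,\eta_m$, which suffices.

(ii) Take $R$ from Lemma 2.4(ii). Hoeffding's variance bound [13], applied to each coordinate, gives $E_R\|U_n(h)-R^m(h)\|^2\le m/n$. Apply Chebyshev's inequality, noting that $\sqrt2+3/2<3$.

(iii) Split $S$ into $k$ cells of mass $1/k$. By (3), for each $x<\infty$,
$$\sup_{Q\in\mathcal Q(x)}\ \max_{\text{cells }C}Q(C)\to0\qquad(k\to\infty).\tag{9}$$
Let $h(y)=m^{-1/2}\sum e_C$, where the $e_C$ are orthonormal and the sum is over the cells met by $y_1,\dots,y_m$. Then $\|Q^m(h)\|^2\le m\max_CQ(C)$, which tends to zero uniformly on $\mathcal Q(\ell/n)$.

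With probability tending to one, the observations occupy distinct cells, and then $\|U_n(h)\|=a$, where $a=\sqrt{m/n}$. So both (i) and (ii) fail for every radius below $a$. For $\ell\ge18$, Lemma 2.5 shows that (i) also fails for every radius below $b/8$, where $b=\min(1,m\sqrt\ell/n)$. To conclude, note that $\min(1,\eta_m)\le9\max(a,b/8)$, and that $\eta_m\le6a$ when $\ell<18$. $\square$

## 3 LDP's for $U$- and $V$-empiricals, with applications

We begin with a lemma that turns the bounds of Section 2 into LDP's. Let $Z_n$ denote $\hat H_n$ or $\tilde H_n$, and let $I_n$ be given by (1).

**Lemma 3.1** *Suppose that, for every basic class $\mathcal F$ and all $\alpha,\delta>0$, the following hold for all large $n$.*

*(U) Every event of probability at least $e^{-\alpha b_n}$ contains a sample for which $\|Z_n-\nu\|_{\mathcal F}<\delta$ for some $\nu$ with $I_n(\nu)\le\alpha$.*

*(L) $P(\|Z_n-\nu\|_{\mathcal F}<\delta)\ge e^{-\alpha b_n}$ whenever $I_n(\nu)<\alpha$.*

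*Let $I$ have $\tau(\mathfrak F)$-compact level sets. Then $Z_n$ satisfies the LDP in $\tau(\mathfrak F)$ with speed $b_n$ and rate function $I$ if and only if $I_n\to I$.*

**Proof.** Let $C$ be closed and $0<\beta<\alpha<I(C)$. Cover the compact set $\{I\le\alpha\}$ by finitely many open balls whose doubles miss $C$. Their union $O$ is open and measurable, and $I(O^c)\ge\alpha$. Let $\mathcal F$ be the union of their classes and $\delta$ their least radius. Then every point at $\mathcal F$-distance less than $\delta$ from $C$ lies in $O^c$.

If $I_n\to I$, then $I_n(O^c)>\beta$ for large $n$. By (U), measurable subsets of $C$ then have probability below $e^{-\beta b_n}$. Conversely, if $I_n(C)<\beta$ infinitely often, then (L) gives $P(Z_n\in O^c)\ge e^{-\beta b_n}$ infinitely often, which is incompatible with the LDP.

For the lower bounds, let $O_1\subset O_2$ be open balls about $\mu$ of radii $\delta$ and $2\delta$, and let $\alpha>I(\mu)$. If $I_n\to I$, then eventually $I_n(O_1)<\alpha$, and (L) gives $P(Z_n\in O_2)\ge e^{-\alpha b_n}$. If the LDP holds, then eventually $P(Z_n\in O_1)\ge e^{-\alpha b_n}$, and (U) gives $I_n(O_2)\le\alpha$. $\square$

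The sets $\mathcal Q(\alpha)$ are $\tau$-compact on any measurable space [4]. The next fact is essentially known (cf. [9]), and we include its short proof.

**Lemma 3.2** *If $P^k(e^{s|g|})<\infty$ for all $s>0$, then $Q\mapsto Q^k(g)$ is $\tau$-continuous on $\mathcal Q(\alpha)$.*

**Proof.** The claim is clear for finite linear combinations $g'$ of indicators of rectangles. Given $s$, truncation and dominated convergence provide such a $g'$ with $P^k(e^{s|g-g'|})\le2$. By (3), $Q^k(|g-g'|)\le(k\alpha+\log2)/s$ on $\mathcal Q(\alpha)$. So the map is a uniform limit of continuous maps. $\square$

### 3.1 LDP's in uniform topologies

**Theorem 3.1** *Fix $m\ge1$. Let $\mathfrak F$ be a collection of classes on $S^m$ whose envelopes satisfy $P^m(e^{s\Phi})<\infty$ for all $s>0$. The following are equivalent.*

*(a) $\hat G_n$ satisfies the LDP in $\tau(\mathfrak F)$ with speed $n$ and rate function $J_P^{(m)}$.*

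*(b) $\hat G_n$ satisfies the LDP in $\tau(\mathfrak F)$ with speed $n$ and some rate function.*

*(c) For every $\mathcal F\in\mathfrak F$ and every $Q$ with bounded density $dQ/dP$, we have $\|\hat G_n-Q^m\|_{\mathcal F}\to0$ in $Q^n$-probability.*

*If the classes are bounded, the same equivalence holds for $\tilde G_n$.*

**Proof.** Clearly (a) implies (b).

*(b) implies (c).* Fix $\mathcal F$, $Q$ and $\alpha,\delta>0$. Cover the $\alpha$-level set of the rate function by open $\mathcal F$-balls of radius $\delta$, with centers $\mu_1,\dots,\mu_k$. Let $C$ be the complement of their union. For large $n$ we have $P^n(\hat G_n\in C)\le e^{-n\alpha/2}$. By (3),
$$\limsup_nQ^n(\hat G_n\in C)\le2K(Q,P)/\alpha.$$

Choose a finite $\mathcal F_0\subset\mathcal F$ with $\|\mu_i-Q^m\|_{\mathcal F}\le\|\mu_i-Q^m\|_{\mathcal F_0}+\delta$ for all $i$. If $\hat G_n\notin C$, then
$$\|\hat G_n-Q^m\|_{\mathcal F}\le3\delta+\|\hat G_n-Q^m\|_{\mathcal F_0}.$$
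The last term tends to zero in $Q^n$-probability, by the law of large numbers for $U$-statistics. As $\alpha$ and $\delta$ are arbitrary, (c) follows.

*(c) implies (a).* Condition (c) and the envelope condition extend to every basic class. Fix such a class $\mathcal F$ and $\alpha>0$.

We first show that $\rho_r(Q)\to0$ for each $Q\in\mathcal Q(\alpha)$. For a bounded density this follows from (c), since the norms are bounded in $L^2$. In general, let $Q'=Q(\cdot\mid q\le M)$. Couple i.i.d. variables $Y_i\sim Q$ and $Y_i'\sim Q'$ so that $Y_i'=Y_i$ when $q(Y_i)\le M$. Then, for all $r$,
$$|\rho_r(Q)-\rho_r(Q')|\le2E\Big[\big(\Phi(Y_1,\dots,Y_m)+\Phi(Y'_1,\dots,Y'_m)\big)1\{\max_{i\le m}q(Y_i)>M\}\Big].$$
The right side tends to zero as $M\to\infty$, because $Q^m(\Phi)<\infty$ and eventually $Q'\le2Q$.

By Lemma 3.2, the functions $Q\mapsto Q^{2r}(\Delta_r)$ are continuous on the compact set $\mathcal Q(\alpha)$. They decrease pointwise to zero. Dini's theorem and (8) give
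$$\sup_{Q\in\mathcal Q(\alpha)}\rho_r(Q)\to0.\tag{10}$$

Next, for $Q,Q_0\in\mathcal Q(\alpha)$,
$$\|Q^m-Q_0^m\|_{\mathcal F}\le\int\|G_r(y)-Q_0^m\|_{\mathcal F}\,Q^r(dy).$$
By Lemma 3.2, the right side tends to $\rho_r(Q_0)$ as $Q\to Q_0$. Since $r$ and $\mathcal F$ are arbitrary, $Q\mapsto Q^m$ is continuous from $\mathcal Q(\alpha)$ into $\tau(\mathfrak F)$. Hence $J_P^{(m)}$ has compact level sets.

Now apply Theorem 2.1 with $\ell=n\alpha$. By (3), for every $s>0$,
$$t\le s^{-1}\big(m\alpha+\log P^m(e^{s(\Phi-B)_+})\big),$$
so $t\to0$ as $B\to\infty$, uniformly in $n$. Choose $B$ large, then $r$ large using (10), and then let $n\to\infty$, so that $\eta_r\to0$. The radius in Theorem 2.1 becomes arbitrarily small.

This verifies (U) and (L) for the identity kernel and $b_n=n$, in which case $I_n=J_P^{(m)}$ for all $n$. Lemma 3.1 gives (a).

Finally, counting the tuples with a repeated index gives
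$$\|\hat G_n-\tilde G_n\|_1\le m(m-1)/n.\tag{11}$$
For bounded classes, (c), (U) and (L) are therefore unaffected when $\tilde G_n$ replaces $\hat G_n$, and the same proof applies. $\square$

**Remarks 3.1** (i) Taking for $\mathfrak F$ all classes that satisfy the envelope condition and (c) gives the strongest topology of this kind in which the LDP holds. The envelope condition is a standing assumption, and we do not claim that it is necessary.

(ii) Empty $\mathfrak F$ gives Theorem 3.1(i) of [22], and its part (ii) follows by contraction. A kernel with values in a separable Banach space defines a class through a countable norming set of functionals. Under the envelope condition, approximation by simple functions shows that (c) holds for this class. So the LDP of [9] for $\hat G_n$ is also a special case.

(iii) The theorem is a higher-order counterpart of Wu's criterion [24]. Example 3.1(i) shows why laws other than $P$ must appear in (c).

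### 3.2 LDP's for growing order

A bounded class on $Y$ is *uniformly Glivenko–Cantelli* if
$$\gamma_k=\sup_\nu E\|\nu_k-\nu\|_{\mathcal F}\to0,$$
where $\nu_k$ is the empirical measure of $k$ independent draws from $\nu$. Countable Vapnik–Chervonenkis classes of sets are examples.

**Theorem 3.2** *Let $b_n\to\infty$ and $m_n\le n$.*

*(i) Suppose that $m_n^2b_n=o(n^2)$. Let $h_n:S^{m_n}\to Y$ be any measurable kernels. Let $\mathfrak F$ be a possibly empty collection of bounded uniformly Glivenko–Cantelli classes on $Y$, and let $I$ have $\tau(\mathfrak F)$-compact level sets. Then $\hat H_n$ satisfies the LDP in $\tau(\mathfrak F)$ with speed $b_n$ and rate function $I$ if and only if $I_n\to I$. If also $m_n^2=o(n)$, the same holds for $\tilde H_n$.*

*(ii) Let $P$ be atomless and $m_n\ge2$. If $m_n^2b_n\ne o(n^2)$, there are two-valued kernels and a function $I$ with compact level sets such that $I_n\to I$, but $\hat H_n$ does not satisfy the LDP in $\tau$ with speed $b_n$ and rate function $I$. The same is true of $\tilde H_n$ if either growth condition in (i) fails.*

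**Proof.** (i) Let $\mathcal F$ be basic. It is uniformly Glivenko–Cantelli, and bounded by some $B$. Apply Theorem 2.1 to the class $\{f\circ h_n:f\in\mathcal F\}$, with $\ell=\alpha b_n$ and $r=km_n$ for a fixed integer $k$. Then $t=0$. For large $n$ we have $\ell\ge1$ and $r\le n/2$, and the growth condition gives $\eta_r\to0$.

As in Hoeffding (1963), $G_r$ is an average, over permutations, of empirical measures of $k$ disjoint blocks. Hence $\rho_r(Q)\le\gamma_k$ for every $Q$. Taking $k$ large verifies (U) and (L), and Lemma 3.1 applies. For $\tilde H_n$, use (11).

(ii) For large $n$, take $h_n$ from Lemma 2.5 with $\ell=x=b_n$ and $\gamma=1/n$. Identify a law on $\{-1,1\}$ with its mean. Then $I_n\ge n$ outside $[-1/n,1/n]$, and $I_n$ vanishes somewhere in that interval. So $I_n\to I$, where $I(0)=0$ and $I=\infty$ elsewhere.

Along a subsequence, $m_n\sqrt{b_n}/n\ge c$ for some $c\in(0,1]$. There $P(U_n(h_n)\ge c/8)>e^{-b_n}$, which contradicts the LDP upper bound. If $m_n^2=o(n)$, then by (11) the same kernels serve for $\tilde H_n$.

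Suppose finally that $m_n^2\ne o(n)$. Let $h_n\in\{0,1\}$ indicate that two of its arguments lie in the same cell of a partition. By (9), the partition can be chosen so that $Q^{m_n}(h_n)\le1/n$ on $\mathcal Q(b_n)$. Again $I_n\to I$, with $I$ finite only at mean zero. But, surely,
$$\tilde G_n(h_n)\ge1-e^{-m_n(m_n-1)/(2n)},$$
and the right side is bounded away from zero along a subsequence. $\square$

**Remarks 3.2** (i) At the classical speed $n$, the threshold for both empiricals is $m_n=o(\sqrt n)$.

(ii) At the speed $n/m_n$ of Hoeffding's inequality, every order $m_n=o(n)$ is allowed for $\hat H_n$. For $\tilde H_n$ one still needs $m_n=o(\sqrt n)$.

### 3.3 Examples and statistical functionals

**Example 3.1** *Two classes of order two.* Let $P$ be uniform on $[0,1)$.

(i) *A uniform law of large numbers under $P$ is not sufficient.* Let $g=1$ on $[0,1/2)$ and $g=-1$ elsewhere. Let $\mathcal F$ consist of the kernels $1_A(x)g(y)$, with $A$ a finite union of dyadic intervals. Under $P$,
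$$\|\tilde G_n-P^2\|_{\mathcal F}\le|L_n(g)|\to0.$$
Under the uniform law $Q$ on $[0,1/2)$, however,
$$\|\tilde G_n-Q^2\|_{\mathcal F}=\sup_A|L_n(A)-Q(A)|=1.$$
By Theorem 3.1 and (11), neither empirical measure satisfies an LDP with speed $n$ in $\tau(\{\mathcal F\})$.

(ii) *The Glivenko–Cantelli property for $P^2$ is not necessary.* Split $[0,1)$ into $k$ equal intervals $C_i$. For a permutation $\pi$, put
$$f_{k,\pi}(x,y)=\sum_i1_{C_i}(x)1_{C_{\pi(i)}}(y),$$
and let $\mathcal F$ contain all these kernels, $k\ge1$. For any law $\mu$, we have $\mu^2(f_{k,\pi})\le\max_i\mu(C_i)$. Also, only finitely many kernels have $k$ below a given bound. The classical Glivenko–Cantelli theorem therefore gives (c), and the LDP holds in $\tau(\{\mathcal F\})$.

Yet, given finitely many independent pairs from $P^2$, almost surely for every large $k$ some $f_{k,\pi}$ equals one on all of them, while $P^2(f_{k,\pi})=1/k$. Thus $\mathcal F$ is not Glivenko–Cantelli for $P^2$. In particular, it is not a Vapnik–Chervonenkis class, and it does not come from a kernel with values in a separable Banach space.

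**Example 3.2** *The subsampling distribution of a mean.* Let $P$ be absolutely continuous on $\mathbb R$, with mean 0 and variance 1. No higher moments are assumed. Let $m=m_n\to\infty$ with $m=o(n)$, and let
$$h_n=m^{-1/2}(x_1+\dots+x_m).$$
Use the topology generated by $\tau$ and the Kolmogorov distance. We show that $\hat H_n$ satisfies the LDP with speed $n/m$ and rate function
$$I(N(a,1))=a^2/2,\qquad I=\infty\ \text{ at all other laws.}$$
The level sets are compact, since $a\mapsto N(a,1)$ is continuous in total variation. By Theorem 3.2 it suffices to prove that $I_n\to I$.

Suppose $mK(Q_n,P)\le c$ along a subsequence, and let $\nu_n=Q_n^m\circ h_n^{-1}$. By (2), $g_n=\sqrt m(\sqrt{q_n}-1)$ is bounded in $L^2(P)$. Pass to a further subsequence along which it has a weak limit $g$. With $e_n(x)=e^{itx/\sqrt m}-1$,
$$mQ_n(e_n)=mP(e_n)+2P(\sqrt m\,e_ng_n)+P(e_ng_n^2).$$
The first two terms tend to $-t^2/2$ and $ita$, where $a=2P(xg)$.

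For the third term, let $A_n=\{|x|>\delta\sqrt m\}$. Then $mP(A_n)\to0$. By (3), $s\,mQ_n(A_n)\le c+e^smP(A_n)$ for every $s>0$, so $mQ_n(A_n)\to0$ as well. Hence
$$|P(e_ng_n^2)|\le c|t|\delta+2m\big(P(A_n)+Q_n(A_n)\big)=c|t|\delta+o(1).$$
As $\delta$ is arbitrary, $\nu_n\to N(a,1)$ weakly, and therefore in Kolmogorov distance.

By Prokhorov's local limit theorem [19], $\pi_n=P^m\circ h_n^{-1}$ tends to $N(0,1)$ in total variation. Since $K(\nu_n,\pi_n)\le c$, lower semicontinuity gives $a^2/2\le c$. Given a bounded measurable $f$ and $s>0$, choose a bounded continuous $f'$ with $N(0,1)(e^{s|f-f'|})<2$. By (3), the integrals of $|f-f'|$ under $N(a,1)$, and under $\nu_n$ for large $n$, are at most $(c+\log2)/s$. So the convergence also holds in $\tau$. This proves the condition on closed sets.

For open sets, take $q_n=1+au_n/\sqrt m$, where $u_n$ is $x1\{|x|\le m^{1/4}\}$ minus its mean. Then $mK(Q_n,P)\to a^2/2$ and $g_n\to ax/2$ in $L^2(P)$, so $\nu_n\to N(a,1)$. Thus $I_n\to I$.

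Finally, let $\Psi$ be the standard normal df. The Kolmogorov distance between $N(a,1)$ and $N(0,1)$ is $2\Psi(|a|/2)-1$. Consequently, for $0<u<1$,
$$\lim_{n\to\infty}\frac{m_n}n\log P\Big(\sup_x\big|\hat H_n((-\infty,x])-\Psi(x)\big|\ge u\Big)=-2\Big[\Psi^{-1}\Big(\frac{1+u}2\Big)\Big]^2.$$
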